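\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hip}{\mathcal{H}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\ch}{\hat{\ve c}}

\begin{document}

\title{A short proof of the asymptotic distribution of the local GLR
statistic for source detection in WSNs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we revisit a test proposed by Maya and Rey Vega for
detecting a source with a wireless sensor network (WSN). Each node
estimates one parameter from its own energy measurements, and the
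estimates are inserted in the joint likelihood ratio. Their main result
states that twice the logarithm of this ratio is asymptotically
chi-square when the source is absent, and non-central chi-square when a
weak source is present. We give a short, self-contained proof. We first
show, by a scalar computation with no probability in it, that the
statistic equals the squared norm of a scaled sample mean, up to a small
relative error. Secondly, we apply the central limit theorem to that
mean. Both hypotheses are treated at once, and no asymptotic theory of
estimators is needed. Finally, the same computation gives the asymptotic
distribution of the fully distributed version of the test.
\end{abstract}

\section{Introduction}
Detecting an emitting source is one of the basic tasks of a Wireless
Sensor Network (WSN). When a fusion center collects all the measurements,
the unknown parameters can be handled with the generalized likelihood
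ratio (GLR) test, whose large-sample theory is classical
\cite{Wilks,Wald,Kay}. Without a fusion center, and with spatially
correlated measurements, the maximum likelihood estimator (MLE) becomes
expensive, because each of its entries depends on the data of every node.

Maya and Rey Vega \cite{MRV} avoid this cost by letting each node
maximize its own marginal likelihood. Their main result
\cite[Lemma~1]{MRV} is that the resulting \emph{local} GLR statistic has
the same asymptotic distribution as the centralized one. Their proof
establishes the consistency of the local MLE, and then its asymptotic
normality with a covariance of the misspecified-model type \cite{White}.
It next transfers an efficiency relation from the global MLE to the local
one, integrates that relation to reach a Wald statistic, and reduces a
generalized chi-square law to a non-central one. The transfer is
delicate: it needs the two estimators to agree beyond the scale of their
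fluctuations, which is more than consistency gives.

Later works consider a related statistic built from the product of the
marginal densities. It is analyzed for general parametric models in
\cite{MRV2}, again through the asymptotic normality of the local MLE, and
under positivity constraints in \cite{MRVT}. One can also approach the
result of \cite{MRV} with Le Cam's theory \cite[Chs.~5--7, 16]{vdV}. That
route combines an asymptotic linearization of the estimator, a locally
uniform quadratic expansion of the likelihood, and a contiguity argument
for the alternative.

\subsection{Main contributions}
First, we prove \cite[Lemma~1]{MRV} in full, without any of the above
tools. The observation behind the proof is that the local likelihood
equation says, exactly, that a certain sample mean $s_k$ is a multiple of
the estimate $\hat c_k$. Substituting it in the log-likelihood ratio
leaves four terms, each asymptotic to a constant times $\|\ch\|^2$. The
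error is \emph{relative}, so we never need the rate of convergence or the
distribution of $\ch$. The only probabilistic inputs are Chebyshev's
inequality, one application of the central limit theorem (CLT), and the
basic rules for convergence in distribution.

Secondly, changing one of the four terms yields the asymptotic
distribution of the fully distributed statistic of \cite{MRV}, which is
assessed there by simulation.

The quadratic likelihood equation and the rank-one form of the likelihood
ratio come from \cite{MRV}, and we derive both again. The statistic with
which we compare is Rao's score statistic \cite{Rao}. Comparing a
likelihood ratio with it is a classical idea \cite{Kay,vdV}, and
finite-sample comparisons for the true MLE can be found in
\cite{Spokoiny}. Our contribution is the direct computation that makes
the general theory unnecessary for this test.

\subsection{Organization}
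Section~\ref{sec:model} fixes the model. Section~\ref{sec:glr} defines
the local GLR statistic and states the results.
Section~\ref{sec:dist} treats the fully distributed statistic, and
Section~\ref{sec:concl} concludes. The appendices contain the derivation
of the local MLE and the two steps of the proof.

\subsection{Notation}
Vectors and matrices are in bold, $\mathbf I_N$ is the identity matrix,
and $\|\cdot\|$ is the Euclidean norm or the operator norm. The law of
$\|\ve x\|^2$ for $\ve x\sim\N(\ve\mu,\mathbf I_N)$ is written
$\chi'^2_N(\lambda)$, where $\lambda=\|\ve\mu\|^2$, and $F_\lambda$ is its
distribution function. In particular, $\chi'^2_N(0)=\chi^2_N$. The arrow
$\Rightarrow$ stands for convergence in distribution. A term $O(x)$ is
bounded in norm by $C|x|$, with $C$ depending only on the model constants
$M$ and $N$.

\section{Model}
\label{sec:model}
We work in the Gaussian model of \cite{MRV}. There are $N$ nodes, and
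$M>0$ is the time-bandwidth product of their energy detectors. Both
numbers are fixed. In the time slot $l\in[1:L]$, node $k$ obtains a
normalized measurement $z_k(l)$. The vectors
$\ve z_l=[z_1(l),\dots,z_N(l)]^T$ satisfy
\begin{equation}
\begin{aligned}
\ve z_1,\dots,\ve z_L&\overset{iid}{\sim}
   \N\big(\sqrt M\ve c,\mathbf\Sigma(\ve c)\big),\\
\mathbf\Sigma(\ve c)&=\mathbf I_N+2\diag(\ve c)+\ve c\ve c^T .
\end{aligned}
\label{eq:model}
\end{equation}
The entry $c_k$ is the signal-to-noise ratio at node $k$. Under $\Hip_0$
the source is absent and $\ve c=\ve 0$. Under $\Hip_1$ the entries of
$\ve c$ are positive and unknown. We write $p(\ve z;\ve c)$ for the joint
density of the whole sample $\ve z$.

The data enter only through the sample moments
\[
\ve m=\frac1L\sum_{l=1}^L\ve z_l,\qquad
\mathbf S=\frac1L\sum_{l=1}^L\ve z_l\ve z_l^T .
\]
We measure their distance from the values expected under $\Hip_0$ by
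\[
\delta=\|\ve m\|+\|\mathbf S-\mathbf I_N\|.
\]
Finally, we define the vector $\ve s$ and the statistic $Q$ by
\begin{equation}
s_k=S_{kk}+\sqrt M m_k-1,\qquad Q=\frac{L\|\ve s\|^2}{M+2}.
\label{eq:score}
\end{equation}

\section{GLR with local estimation}
\label{sec:glr}

\subsection{Local estimate}
The measurements of node $k$ have the marginal law
$\N(\sqrt M c_k,(1+c_k)^2)$. As verified in Appendix~\ref{app:mle}, the
maximizer $\hat c_k$ of their likelihood is the larger root of
\begin{equation}
s_k=(a_k+\hat c_k)\,\hat c_k,\qquad a_k=M+2+\sqrt M m_k .
\label{eq:quad}
\end{equation}
This is the local MLE of \cite[eq.~(7)]{MRV}:
\begin{equation}
\hat c_k=\tfrac12\Big(\sqrt{a_k^2+4s_k}-a_k\Big).
\label{eq:mle}
\end{equation}
With $\ch=[\hat c_1,\dots,\hat c_N]^T$, the local GLR statistic is
\[
T_L=\frac{p(\ve z;\ch)}{p(\ve z;\ve 0)} .
\]
If $\mathbf\Sigma(\ch)$ is not positive definite, $T_L$ may be given any
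positive value. The choice does not affect the results.

\subsection{Asymptotic performance}
We begin with a deterministic statement, proved in
Appendix~\ref{app:lemma}.

\begin{lemma}
\label{lem:det}
There is $\delta_0>0$, depending only on $M$ and $N$, such that for every
$L$ and every sample with $\delta\le\delta_0$, the matrix
$\mathbf\Sigma(\ch)$ is positive definite and
\begin{equation}
2\log T_L=\big(1+O(\delta)\big)\,Q .
\label{eq:det}
\end{equation}
\end{lemma}

Since $\ve s$ is a sample mean, the CLT now gives the main result. The
details are in Appendix~\ref{app:thm}.

\begin{theorem}[{\cite[Lemma~1]{MRV}}]
\label{thm:main}
Assume that the signal is weak, that is, $\|\ve c\|\le c_0/\sqrt L$ for a
constant $c_0$, and let $\lambda=L(M+2)\|\ve c\|^2$. Then $2\log T_L$ is
asymptotically $\chi^2_N$ under $\Hip_0$ and $\chi'^2_N(\lambda)$ under
$\Hip_1$. More precisely, as $L\to\infty$,
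\begin{equation}
\sup_{x\in\R}\big|\Pr(2\log T_L\le x)-F_\lambda(x)\big|\to0,
\label{eq:main}
\end{equation}
uniformly over all such $\ve c$, including $\ve c=\ve 0$.
\end{theorem}

\begin{remark}
The weak-signal condition is assumption A3 of \cite{MRV}. The other two
assumptions made there are smoothness of the log-likelihood and zero mean
of the marginal scores. They hold automatically in (\ref{eq:model}), so
we have omitted them.
\end{remark}

\begin{remark}
The estimate (\ref{eq:mle}) can be negative. Restricting it to any
subset of $(-1,\infty)$ that contains a neighborhood of $0$ changes
nothing, because $\ch=O(\delta)$. Restricting it to $[0,\infty)$ defines
a different test, whose null limit has an atom at zero and so is not
chi-square. See \cite{MRVT} for tests with that constraint.
\end{remark}

\section{Distributed computation of the statistic}
\label{sec:dist}
To save transmissions, \cite[eq.~(13)]{MRV} replaces $\log T_L$ by a fully
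distributed statistic $T_{L-FD}$, which needs four sums over the nodes.
In the notation of Appendix~\ref{app:lemma}, $\frac2L T_{L-FD}$ is the
right-hand side of (\ref{eq:exact}) with $\ve v^T\mathbf R\ve v$ replaced
by $\big(\ve v^T(\ve m-\sqrt M\ch)\big)^2$. We assume that the four sums
are computed exactly.

\begin{corollary}
\label{cor:fd}
Theorem~\ref{thm:main} remains true when $2\log T_L$ is replaced by $Q$
or by $\frac{M+2}{M+1}\,2T_{L-FD}$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:thm}. Thus $T_{L-FD}$ has
the same asymptotic operating characteristic as $T_L$, in agreement with
the simulations of \cite{MRV}, but a threshold designed for $\log T_L$
must be multiplied by $(M+1)/(M+2)$. The statistic $Q$ attains the same
asymptotic performance with a single sum over the nodes.

\section{Conclusions}
\label{sec:concl}
We derived the asymptotic distribution of the local GLR statistic from
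one algebraic identity and the CLT. The identity also shows why local
estimation has no asymptotic cost for weak signals. The rank-one part of
the covariance, which carries all the spatial correlation, contributes
two terms that cancel to leading order. The fully distributed statistic
loses one of these terms, and this only rescales its limit.

\appendices

\section{Derivation of the local MLE}
\label{app:mle}
Up to a constant, the average log-likelihood of node $k$ at $\theta>-1$
is
\[
-\log(1+\theta)-\frac{S_{kk}-2\sqrt M m_k\theta+M\theta^2}{2(1+\theta)^2}.
\]
Its derivative is $-q(\theta)/(1+\theta)^3$, where
$q(\theta)=\theta^2+a_k\theta-s_k$. Almost surely,
$q(-1)=-\frac1L\sum_l(z_k(l)+\sqrt M)^2<0$. Hence $q$ has exactly one
root in $(-1,\infty)$, namely (\ref{eq:mle}), and the likelihood
increases before this root and decreases after it.

\section{Proof of Lemma \ref{lem:det}}
\label{app:lemma}
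Let $\delta$ be small. Formula (\ref{eq:mle}) is a smooth function of
$(m_k,s_k)$ near $(0,0)$ and vanishes there, so $\ch=O(\delta)$. Then
(\ref{eq:quad}) gives
\begin{equation}
s_k=\big(M+2+O(\delta)\big)\hat c_k .
\label{eq:prop}
\end{equation}
Moreover, $\mathbf D=\mathbf I_N+2\diag(\ch)$ and
$\hat{\mathbf\Sigma}=\mathbf\Sigma(\ch)=\mathbf D+\ch\ch^T$ are positive
definite, and
\[
\mathbf R=\frac1L\sum_{l=1}^L(\ve z_l-\sqrt M\ch)(\ve z_l-\sqrt M\ch)^T
=\mathbf I_N+O(\delta).
\]
The Gaussian density gives
\[
\tfrac2L\log T_L=\tr\mathbf S-\tr(\hat{\mathbf\Sigma}^{-1}\mathbf R)
-\log\det\hat{\mathbf\Sigma}.
\]
Put $\ve v=\mathbf D^{-1}\ch$ and $b=\ch^T\ve v$. By the rank-one update
formulas,
$\hat{\mathbf\Sigma}^{-1}=\mathbf D^{-1}-\ve v\ve v^T/(1+b)$ and
$\det\hat{\mathbf\Sigma}=(1+b)\det\mathbf D$. Using
$R_{kk}=S_{kk}-2\sqrt M m_k\hat c_k+M\hat c_k^2$ and the definition of
$s_k$, we obtain the identity
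\begin{align}
\tfrac2L\log T_L
={}&\sum_{k=1}^N\frac{2\hat c_ks_k-M\hat c_k^2}{1+2\hat c_k}\nonumber\\
&-\sum_{k=1}^N\Big[\log(1+2\hat c_k)-\frac{2\hat c_k}{1+2\hat c_k}\Big]
\nonumber\\
&+\frac{\ve v^T\mathbf R\ve v}{1+b}-\log(1+b).
\label{eq:exact}
\end{align}
Up to an error $O(\delta)\|\ch\|^2$, each of the four terms is a multiple
of $\|\ch\|^2$:
\begin{itemize}
\item The first sum is $(M+4)\|\ch\|^2$, by (\ref{eq:prop}).
\item The second sum is $2\|\ch\|^2$, because
$\log(1+x)-\frac{x}{1+x}=\frac{x^2}{2}+O(x^3)$ near $x=0$.
\item Each of the last two terms is $\|\ch\|^2$, because $\mathbf D$ and
$\mathbf R$ are both $\mathbf I_N+O(\delta)$.
\end{itemize}
Since $(M+4)-2+1-1=M+2$, we conclude that
\begin{equation}
2\log T_L=\big(M+2+O(\delta)\big)L\|\ch\|^2 .
\label{eq:wald}
\end{equation}
By (\ref{eq:prop}), $Q$ has the same form, which proves (\ref{eq:det}).
\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}
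\label{app:thm}
We use the following case of the Lindeberg--Feller CLT
\cite[Prop.~2.27]{vdV}. For each $L$, let $\ve y_1,\dots,\ve y_L$ be
i.i.d.\ random vectors whose law may depend on $L$. If their fourth
moments are bounded in $L$ and their covariance tends to $\mathbf V$,
then $L^{-1/2}\sum_l(\ve y_l-\Ex\ve y_l)\Rightarrow\N(\ve 0,\mathbf V)$.

Suppose first that $\sqrt L\ve c\to\ve h$. This includes $\Hip_0$, with
$\ve h=\ve 0$. Every moment of $\ve z_l$ is a polynomial in $\ve c$, so
it tends to the corresponding moment of $\N(\ve 0,\mathbf I_N)$. In
particular, $\delta\to0$ in probability, by Chebyshev's inequality.

The vector $\ve s$ is the mean of the i.i.d.\ vectors $\ve y_l$ with
entries
\[
y_k(l)=z_k^2(l)+\sqrt M z_k(l)-1 .
\]
They have bounded fourth moments, and
\[
\Ex\,y_k(l)=(M+2)c_k+(M+1)c_k^2 ,
\]
so $\sqrt L\,\Ex\ve y_l\to(M+2)\ve h$. Their covariance tends to its
value at $\ve c=\ve 0$. This value is $(M+2)\mathbf I_N$, since the
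entries are then independent, and for a standard normal $z$ the variables
$z^2$ and $\sqrt Mz$ are uncorrelated with variances $2$ and $M$. The CLT
gives
\[
\sqrt{\tfrac{L}{M+2}}\;\ve s\Rightarrow
\N\big(\sqrt{M+2}\,\ve h,\mathbf I_N\big).
\]
Hence $Q\Rightarrow\chi'^2_N(\lambda_*)$, with
$\lambda_*=(M+2)\|\ve h\|^2$. By Lemma~\ref{lem:det} and Slutsky's lemma,
$2\log T_L$ has the same limit. Also $\lambda\to\lambda_*$, so both
distribution functions in (\ref{eq:main}) converge to $F_{\lambda_*}$.
As this limit is continuous, both converge uniformly in $x$
\cite[Lemma~2.11]{vdV}, and (\ref{eq:main}) follows.

In general, $\sqrt L\ve c$ is bounded. Any sequence of pairs $(L,\ve c)$
with $L\to\infty$ therefore has a subsequence along which $\sqrt L\ve c$
converges, and along which (\ref{eq:main}) holds. This proves the uniform
statement. \hfill$\square$

\begin{proof}[Proof of Corollary \ref{cor:fd}]
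The limit of $Q$ was found above. For $T_{L-FD}$, we have
$\ve m-\sqrt M\ch=O(\delta)$, so the third term of (\ref{eq:exact}) is
replaced by $O(\delta^2)\|\ch\|^2$. The constant in (\ref{eq:wald})
becomes $(M+4)-2+0-1=M+1$. Thus
$\frac{M+2}{M+1}\,2T_{L-FD}=(1+O(\delta))Q$, and the preceding proof
applies unchanged.
\end{proof}

\end{document}
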